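# DUALITY WITH FEW SCENARIOS IN FRACTIONAL MINIMAX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duals of Chandra and Kumar for the problem 'minimize $\max_{y\in Y} f(x,y)/h(x,y)$ subject to $g(x)\le 0$, $x\in R^n$' use up to $n+1$ points of $Y$. We study what can be achieved with fewer points, assuming that $f$, $-h$ and $g$ are convex and differentiable in $x$, that the problem is solvable, and that Slater's condition holds. The points are not required to be active at the dual variable. If $h$ is bounded away from zero, and either the feasible set is bounded or $f$ is strongly convex, we bound the duality gap for every number of points by a function of the spectrum of a covariance matrix of active gradients. For each spectrum, this determines to within one the worst-case number of points needed for a prescribed gap. The theorems of Chandra and Kumar follow as the case of zero gap, where the additional assumptions are not needed.

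2020 *Mathematics subject classification*: 90C32, 90C47, 52A20.

## 1. Introduction

Duality for minimax problems rests on replacing a compact set $Y$ of scenarios by finitely many of its points. Schmitendorf [18] showed that $n+1$ scenarios suffice in the optimality conditions for a problem with $n$ variables, and Tanimoto [20] built a dual on these conditions. Yadav and Mukherjee [23] proposed a fractional version. Chandra and Kumar [8] corrected it, and proved that each of two duals with at most $n+1$ scenarios attains the primal value. Subsequent work has relaxed the convexity, the differentiability and the constraint qualification; see for example [2] and [13].

The number $n+1$ comes from Carathéodory's theorem. Using only $s$ scenarios amounts to approximating the mean of a distribution of gradients by a *convex* combination of $s$ of them. For vectors in the unit ball, Maurey's argument [15] gives a squared error of $1/s$, and refinements are found in [1] and [21]. Makovoz [14] and Siegel and Xu [19] obtained faster rates for compact and for smoothly parametrized families.

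More precise bounds involve the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance matrix. Volume sampling [10, 11, 5] gives bounds by ratios of their elementary symmetric functions. Bach [3] showed that, up to a logarithmic factor, the *effective dimension*

$$d(\gamma)=\sum_j\frac{\lambda_j}{\lambda_j+\gamma}\tag{1}$$

is a sufficient number of points for a squared error of order $\gamma$. These spectral results allow negative weights, which are not admissible as dual multipliers. For non-negative weights, the closest results known to us are a bound of order $\sum_{j\ge s}\lambda_j$ due to Hayakawa, Oberhauser and Lyons [12], and the thinning bounds of [7], which carry logarithmic factors.

Our aim is to replace $n$ in the theorems of [8] by the effective dimension. We first prove that the volume sampling bound can always be met with non-negative weights, with no loss in the constant or in the number of points. To our knowledge this is new. To describe the consequence, suppose that the problem has convex data and a Slater point, that the feasible set lies within distance $R$ of an optimal solution, and that $h\ge\eta>0$. Given $\varepsilon>0$, put $\gamma=(\eta\varepsilon/R)^2$. Once the duals are freed of the requirement that the scenarios be active at the dual variable:

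* $\lceil d(\gamma)\rceil+1$ scenarios always give a duality gap of at most $\varepsilon$;
* for every non-zero spectrum there is a problem that needs at least $\lceil d(\gamma)\rceil$ scenarios.

Here $d(\gamma)\le\min\{n,\sum_j\lambda_j/\gamma\}$. A corresponding result holds for strongly convex numerators.

The remainder of the paper has three sections. Section 2 states the problem and proves the approximation theorem and its converse. Section 3 contains the duality theorems for the two models and shows that they are sharp. Section 4 treats special cases.

## 2. Problem Formulation and Preliminaries

Let $Y\subset R^m$ be non-empty and compact. Let $f,h:R^n\times R^m\to R$ be continuous, and differentiable in $x$, and let $g:R^n\to R^p$ be differentiable. Throughout, $f(\cdot,y)$ and $-h(\cdot,y)$ are convex for $y\in Y$, and each $g_j$ is convex. Gradients are taken in $x$. They are continuous on $R^n\times Y$ by [16, Theorem 25.7]. We write $|\cdot|$ for the Euclidean norm and $\Delta_s$ for the set of probability vectors in $R^s$.

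Put $X=\{x:g(x)\le0\}$ and assume that $f\ge0$ and $h>0$ on $X\times Y$. The problem is

$$(P)\qquad \min_{x\in X}\ \max_{y\in Y}\ f(x,y)/h(x,y).$$

The set of points at which the inner maximum is attained is denoted by $Y(x)$.

We assume that (P) has an optimal solution $x^*$, with value $v^*\ge0$, and that *Slater's condition* holds, that is, $g(x)<0$ for some $x$. Slater's condition follows from the hypothesis of [8] that the active gradients $\nabla g_j(x^*)$ are linearly independent. Indeed, under that hypothesis some direction makes a negative inner product with all of them.

We shall use the following necessary condition of Schmitendorf [18].

**THEOREM 2.1.** *Let $\phi$ and $\nabla\phi$ be continuous on $R^n\times Y$, and let $x^*$ minimize $\max_{y\in Y}\phi(x,y)$ over $X$. Then there are finitely many maximizers $y_i$ of $\phi(x^*,\cdot)$ and numbers $t_i\ge0$, $\mu_j\ge0$, not all zero, such that*

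$$\sum_i t_i\nabla\phi(x^*,y_i)+\sum_j\mu_j\nabla g_j(x^*)=0,\qquad \mu_jg_j(x^*)=0\quad(j=1,\dots,p).$$

Apply this to $\phi=f-v^*h$. Its maximum over $Y$ is non-negative on $X$ and is zero at $x^*$, where the set of maximizers is $Y(x^*)$. If all the $t_i$ vanished, then $\mu\ne0$ and the convex function $\mu^Tg$ would be non-negative everywhere, contrary to Slater's condition. Hence there are $y_1^*,\dots,y_N^*\in Y(x^*)$, $t^*\in\Delta_N$ and $\mu^*\in R^p_+$ such that, with

$$a_i=\nabla f(x^*,y_i^*)-v^*\nabla h(x^*,y_i^*),\qquad \bar a=\sum_{i=1}^N t_i^*a_i,$$

we have

$$\bar a+\sum_{j=1}^p\mu_j^*\nabla g_j(x^*)=0,\qquad \mu_j^*g_j(x^*)=0\quad(j=1,\dots,p).\tag{2}$$

We call any such system a *multiplier*, whatever the value of $N$. Its *spectrum* $\lambda=(\lambda_1,\dots,\lambda_n)$ is the non-increasing list of eigenvalues of the covariance matrix

$$C=\sum_{i=1}^N t_i^*(a_i-\bar a)(a_i-\bar a)^T.$$

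For any finite list $\lambda$ of non-negative numbers, let $e_k(\lambda)$ be its $k$th elementary symmetric function, with $e_0=1$ and $e_{-1}=0$. For $s\ge1$ define

$$q_s(\lambda)=\begin{cases}e_s(\lambda)/e_{s-1}(\lambda)&\text{if }e_{s-1}(\lambda)>0,\\ 0&\text{otherwise.}\end{cases}$$

Zero entries do not affect $q_s$, and $q_s(\lambda)=0$ exactly when $\lambda$ has fewer than $s$ positive entries.

The next lemma collects consequences of Newton's inequalities. Part (b) is a variant of an estimate in [11], and part (c) is a form of Darroch's theorem [9].

**LEMMA 2.1.** *Let $\lambda_1\ge\dots\ge\lambda_n\ge0$, and let $d$ be given by* (1).

(a) *The function $q_s$ is continuous on $R^n_+$ and non-decreasing in each variable.*

(b) *If $0\le r<s\le n$, then*
$$q_s(\lambda)\le\frac{n+1-s}{(n-r)(s-r)}\sum_{j>r}\lambda_j .$$

(c) *If $q_s(\lambda)>0$, then $d(q_s(\lambda))\ge s-1$. Consequently $q_s(\lambda)\le\gamma$ whenever $\gamma>0$ and $s\ge d(\gamma)+1$.*

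PROOF. (a) Every set of $s$ indices contains an index $j\ge s$, so $e_s\le e_{s-1}\sum_{j\ge s}\lambda_j$. This gives continuity where $e_{s-1}=0$, and continuity elsewhere is clear. It remains to prove monotonicity when $n\ge s$ and all entries are positive. If a prime denotes deletion of $\lambda_j$, then

$$q_s=\frac{e'_s+\lambda_je'_{s-1}}{e'_{s-1}+\lambda_je'_{s-2}}.$$

This is non-decreasing in $\lambda_j$, because $(e'_{s-1})^2\ge e'_se'_{s-2}$. Letting $\lambda_j\to\infty$, we also obtain

$$q_s\le e'_{s-1}/e'_{s-2}\qquad(s\ge2).\tag{3}$$

(b) By continuity we may take all entries positive. Applying (3) $r$ times gives $q_s(\lambda)\le q_{s-r}(\lambda_{r+1},\dots,\lambda_n)$. For a list of $l$ positive numbers, Newton's inequalities say that $kq_k/(l-k+1)$ is non-increasing for $1\le k\le l$. It is therefore at most $e_1/l$. Take $l=n-r$ and $k=s-r$.

(c) We may discard the zero entries and suppose that $s\ge2$. By (3),

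$$\frac{\lambda_j}{\lambda_j+q_s}\ge\frac{\lambda_je'_{s-2}}{\lambda_je'_{s-2}+e'_{s-1}}=\frac{\lambda_je'_{s-2}}{e_{s-1}},$$

and the right-hand sides sum to $s-1$. The last assertion follows because $d$ is strictly decreasing when $\lambda\neq0$. ∎

The following lemma is the main step. Since $e_s$ of the eigenvalues of a symmetric matrix is the sum of its principal minors of order $s$, a negative value yields a vector with at most $s$ non-zero entries on which the quadratic form is negative; compare [6] and [10]. The difficulty is to make this vector non-negative. We follow an eigenvector along a path and delete a coordinate as soon as it vanishes, in the spirit of Wolfe's nearest point method [22].

**LEMMA 2.2.** *Let $M$ be a real symmetric $N\times N$ matrix with eigenvalues $-\gamma,\lambda_1,\dots,\lambda_{N-1}$, where $\gamma>0$ and all $\lambda_j\ge0$. Suppose that $-\gamma$ has a non-negative eigenvector and that $q_s(\lambda)<\gamma$. Then $u^TMu<0$ for some $u\ge0$ with at most $s$ non-zero entries.*

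PROOF. We use induction on $N$. If $N\le s$, the eigenvector will do, so let $N>s$.

For small $\epsilon>0$, the matrix $M+\epsilon I$ satisfies the hypotheses by Lemma 2.1(a), and the conclusion for it implies the conclusion for $M$. We may thus assume that all $\lambda_j>0$, so that $e_{s-1}(\lambda)>0$. Writing $E(\cdot)$ for the sum of the principal minors of order $s$, we have

$$E(M)=e_s(\lambda)-\gamma e_{s-1}(\lambda)<0.$$

Let $M^{(i)}$ be $M$ with its $i$th row and column deleted. Since $\sum_iE(M^{(i)})=(N-s)E(M)$, we can fix $i$ with $E(M^{(i)})<0$. For $0\le\tau\le1$, let $D_\tau$ be the diagonal matrix with $\tau$ in position $i$ and $1$ in the other positions, and put $M_\tau=D_\tau MD_\tau$. Then

$$E(M_\tau)=\tau^2E(M)+(1-\tau^2)E(M^{(i)})<0.\tag{4}$$

Hence $M_\tau$ has a negative eigenvalue. It has only one, counting multiplicity, because $M$, and therefore $M_\tau$, is a positive semidefinite matrix minus a matrix of rank at most one. Denote the eigenvalues of $M_\tau$ by

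$$\lambda^\tau_1\ge\dots\ge\lambda^\tau_{N-1}\ge0>-\gamma_\tau .$$

Inequality (4) reads $e_s(\lambda^\tau)<\gamma_\tau e_{s-1}(\lambda^\tau)$, and so

$$q_s(\lambda^\tau)<\gamma_\tau\qquad(0\le\tau\le1).\tag{5}$$

As $-\gamma_\tau$ is simple, it has a unit eigenvector $z_\tau$ that depends continuously on $\tau$ and is non-negative at $\tau=1$. The $i$th row of $M_0$ is zero, so the $i$th coordinate of $z_0$ is zero. Fix the largest $\tau\in[0,1]$ at which some coordinate of $z_\tau$ vanishes, and let it be the $j$th. No coordinate vanishes on $(\tau,1]$, so $z_\tau\ge0$.

Put $M'=M_\tau^{(j)}$. Deleting the $j$th coordinate of $z_\tau$ gives a non-negative eigenvector of $M'$ for the eigenvalue $-\gamma_\tau$. By Cauchy's interlacing theorem, the $N-2$ largest eigenvalues $\lambda'_k$ of $M'$ satisfy $0\le\lambda^\tau_{k+1}\le\lambda'_k\le\lambda^\tau_k$. Lemma 2.1(a) and (5) now give

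$$q_s(\lambda')\le q_s(\lambda^\tau)<\gamma_\tau .$$

The induction hypothesis therefore applies to $M'$. Inserting a zero in position $j$ of the vector it provides, we obtain $u'\ge0$ with at most $s$ non-zero entries and $u'^TM_\tau u'<0$. The vector $u=D_\tau u'$ has the required properties. ∎

**THEOREM 2.2.** *Let $a_1,\dots,a_N\in R^n$ and $t\in\Delta_N$. Let $\bar a=\sum_it_ia_i$, and let $\lambda$ be the list of eigenvalues of $\sum_it_i(a_i-\bar a)(a_i-\bar a)^T$. For every $s\ge1$ there is $w\in\Delta_N$ with at most $s$ non-zero entries such that*

$$\Big|\sum_{i=1}^Nw_ia_i-\bar a\Big|^2\le q_s(\lambda).$$

PROOF. Let $z=(\sqrt{t_1},\dots,\sqrt{t_N})^T$, and let $A$ be the matrix with columns $\sqrt{t_i}\,(a_i-\bar a)$. Then $|z|=1$, $Az=0$, and $AA^T$ is the covariance matrix.

Take $\gamma>q_s(\lambda)$ and put $M=A^TA-\gamma zz^T$. Then $Mz=-\gamma z$, and the other eigenvalues of $M$ agree with $\lambda$ apart from zeros. Let $u$ be given by Lemma 2.2, so that

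$$|Au|^2<\gamma\,(z^Tu)^2.$$

In particular $z^Tu>0$. The numbers $w_i=z_iu_i/z^Tu$ form a probability vector with at most $s$ non-zero entries, and $|\sum_iw_ia_i-\bar a|^2<\gamma$. Such probability vectors form a compact set, so we may let $\gamma\downarrow q_s(\lambda)$. ∎

By Lemma 2.1(c), any $s\ge d(\gamma)+1$ suffices for a squared error of at most $\gamma$. The converse holds with $d(\gamma)$ in place of $d(\gamma)+1$.

**THEOREM 2.3.** *Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$, and let $\gamma>0$. There is a finitely supported probability distribution on $R^n$, with mean $0$ and covariance eigenvalues $\lambda$, that has the following property. If $s\le d(\gamma)$, every convex combination of $s$ of its points has squared norm at least $\gamma$. The inequality is strict if $s<d(\gamma)$.*

PROOF. Let $k$ be the number of positive $\lambda_j$, and let all sums run over $j\le k$. Define $t\in\Delta_k$ by

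$$t_j=\kappa\lambda_j/(\lambda_j+\gamma)^2,$$

where $\kappa>0$ is the normalizing constant. Let $b_j\in R^k$ be $(\lambda_j/t_j)^{1/2}$ times the $j$th unit vector, and put $\bar b=\sum_jt_jb_j$.

Suppose that $w\in\Delta_k$ has at most $s$ non-zero entries. Since $\sum_j(w_j-t_j)=0$,

$$\Big|\sum_jw_jb_j-\bar b\Big|^2=\sum_j\Big[\frac{\lambda_j}{t_j}(w_j-t_j)^2-2\gamma(w_j-t_j)\Big].$$

If $w_j=0$, the $j$th term equals $(\lambda_j+2\gamma)t_j$. In every case it is at least

$$-\gamma^2t_j/\lambda_j=(\lambda_j+2\gamma)t_j-\kappa.$$

As $\sum_j(\lambda_j+\gamma)t_j=\kappa d(\gamma)$, it follows that

$$\Big|\sum_jw_jb_j-\bar b\Big|^2\ge\gamma+\kappa\,(d(\gamma)-s).\tag{6}$$

It remains to adjust the spectrum. The covariance matrix of the $b_j$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_k)-\bar b\bar b^T$. It has rank $k-1$, and its positive eigenvalues, in non-increasing order, satisfy $\lambda'_l\le\lambda_l$. Express the points $b_j-\bar b$ in a corresponding orthonormal eigenbasis of its range, and multiply the $l$th coordinate by $(\lambda_l/\lambda'_l)^{1/2}\ge1$. Then append a $k$th coordinate $\pm\sqrt{\lambda_k}$, giving each sign the weight $t_j/2$, followed by $n-k$ zeros.

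The resulting distribution has mean $0$ and covariance matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. A convex combination of $s$ of the new points is at least as long as the corresponding combination of the points $b_j-\bar b$. The theorem follows from (6). ∎

## 3. Duality

Fix $s\ge1$. For $t\in\Delta_s$ and $y=(y_1,\dots,y_s)\in Y^s$ write

$$f_t(x)=\sum_{i=1}^st_if(x,y_i),\qquad h_t(x)=\sum_{i=1}^st_ih(x,y_i).$$

The estimates for a non-zero gap use the following hypothesis.

**(H)** *There are constants $\eta>0$, $R\in(0,\infty]$ and $\sigma\ge0$, with $R<\infty$ or $\sigma>0$, such that $h\ge\eta$ on $X\times Y$, $|x-x^*|\le R$ for $x\in X$, and $f(\cdot,y)-\frac\sigma2|\cdot|^2$ is convex for each $y\in Y$.*

If $X$ is bounded, (H) holds automatically with $\sigma=0$. Under (H), define for $\delta\ge0$

$$\Omega(\delta)=\frac1\eta\,\sup\{\delta\rho-\sigma\rho^2/2:\ \rho\text{ real},\ 0\le\rho\le R\}.$$

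This function is finite and strictly increasing, and $\Omega(0)=0$. It equals $R\delta/\eta$ if $\sigma=0$, and $\delta^2/(2\sigma\eta)$ if $R=\infty$.

**MODEL I.** The dual $(D1)_s$ is to maximize $v$ over $(x,\mu,v)\in R^n\times R^p_+\times R$ and $(t,y)\in\Delta_s\times Y^s$, subject to

$$\nabla\big(f_t-vh_t+\mu^Tg\big)(x)=0,\tag{7}$$

$$f_t(x)-vh_t(x)\ge0,\qquad \mu^Tg(x)\ge0.\tag{8}$$

We denote its value by $v_s$. The first dual of [8] is obtained by allowing any $s\le n+1$ and adding the condition $y_i\in Y(x)$. Remark 1 explains why that condition must be dropped when $s$ is small.

**THEOREM 3.1.** *Let $x^*$ be an optimal solution of* (P), *let Slater's condition hold, and let $C$ and $\lambda$ be the covariance matrix and the spectrum of any multiplier. Then $v_s\le v^*$ for every $s$, and the following hold.*

(i) *If $s>\operatorname{rank}C$, in particular if $s=n+1$, then $v_s=v^*$, and $(D1)_s$ has an optimal solution with $x=x^*$ and all $y_i\in Y(x^*)$.*

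(ii) *Under* (H), *for every $s\ge1$ the dual $(D1)_s$ has an optimal solution, and*

$$v^*-v_s\le\Omega\big(\sqrt{q_s(\lambda)}\,\big).\tag{9}$$

*In particular, $v^*-v_s\le\Omega(\sqrt\gamma)$ whenever $\gamma>0$ and $s\ge d(\gamma)+1$.*

PROOF. We begin with weak duality. Let $(t,y)\in\Delta_s\times Y^s$, $\mu\ge0$ and $L=f_t-vh_t+\mu^Tg$. We claim that

$$\nabla L(x)=0\ \text{ and }\ L(x)\ge0\quad\Longrightarrow\quad v\le\inf_X f_t/h_t\le v^*.\tag{10}$$

The last inequality holds because $f_t(x^*)\le v^*h_t(x^*)$. The first is clear if $v\le0$. If $v>0$, then $L$ is convex, so $L\ge0$ everywhere and $f_t\ge vh_t$ on $X$. This proves (10), and hence $v_s\le v^*$.

Next apply Theorem 2.2 to the vectors $a_i$ and the weights $t^*$ of the multiplier. After relabelling, and adding scenarios of weight zero if necessary, we obtain $w\in\Delta_s$ and scenarios $y_1^*,\dots,y_s^*\in Y(x^*)$ such that

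$$\Big|\sum_{i=1}^sw_ia_i-\bar a\Big|\le\delta,\qquad\text{where }\delta=\sqrt{q_s(\lambda)}.\tag{11}$$

Since these scenarios are active, $f_w(x^*)=v^*h_w(x^*)$.

(i) Here $\delta=0$. By (2) and (11), the point $(x^*,\mu^*,v^*)$ satisfies (7) and (8) with these weights and scenarios. It is optimal by weak duality.

(ii) We first show that

$$v_s=\max_{(t,y)\in\Delta_s\times Y^s}\ \min_{x\in X}\ f_t(x)/h_t(x),\tag{12}$$

and that $v_s$ is attained. The inner minimum exists if $R<\infty$, since $X$ is then compact. It also exists if $\sigma>0$, since $f_t$ then grows at least quadratically while $h_t$ is bounded above by an affine function. As an infimum of continuous functions, the inner minimum is upper semicontinuous in $(t,y)$, so the outer maximum exists.

Choose a maximizing $(t,y)$ and a corresponding minimizer $x$, with value $v\ge0$. Then $x$ minimizes the convex function $f_t-vh_t$ over $X$, with value $0$. By Slater's condition and the Kuhn–Tucker theorem, there is $\mu\ge0$ such that (7) holds and both inequalities in (8) are equalities. Together with (10), this proves (12) and the attainment.

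Now let $x\in X$. By (2) and the convexity of $g$,

$$\bar a^T(x-x^*)=-\sum_j\mu_j^*\nabla g_j(x^*)^T(x-x^*)\ge-\sum_j\mu_j^*g_j(x)\ge0.$$

The function $f_w-v^*h_w-\frac\sigma2|\cdot|^2$ is convex. Using (11), we therefore have

$$\begin{aligned}f_w(x)-v^*h_w(x)&\ge\Big(\sum_iw_ia_i\Big)^T(x-x^*)+\frac\sigma2|x-x^*|^2\\&\ge-\delta|x-x^*|+\frac\sigma2|x-x^*|^2\\&\ge-\eta\,\Omega(\delta).\end{aligned}$$

Since $h_w\ge\eta$ on $X$, it follows that $f_w/h_w\ge v^*-\Omega(\delta)$ on $X$. Thus (12) gives (9). The final assertion follows from Lemma 2.1(c). ∎

**MODEL II.** The dual $(D2)_s$ is to maximize

$$\big(f_t(x)+\mu^Tg(x)\big)/h_t(x)$$

over $(x,\mu)\in R^n\times R^p_+$ and $(t,y)\in\Delta_s\times Y^s$ with $h_t(x)\ne0$, subject to

$$\nabla\big((f_t+\mu^Tg)/h_t\big)(x)=0,\qquad f_t(x)+\mu^Tg(x)\ge0.\tag{13}$$

The second dual of [8] is again obtained by allowing any $s\le n+1$ and requiring $y_i\in Y(x)$.

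**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, all its conclusions hold for $(D2)_s$. In cases* (i) *and* (ii) *the two duals have the same value.*

PROOF. Suppose that $h_t(x)\ne0$, let $v$ be the objective value of $(D2)_s$ at $x$, and put $L=f_t-vh_t+\mu^Tg$. Then $L(x)=0$, and the gradient in (13) equals $\nabla L(x)/h_t(x)$. By (10), every feasible value is at most $\inf_Xf_t/h_t$. It is therefore at most $v^*$, and under (H) it is at most $v_s$ by (12).

Conversely, the optimal solutions of $(D1)_s$ constructed in both parts of the preceding proof satisfy (7) and

$$x\in X,\qquad f_t(x)=v_sh_t(x)\ge0,\qquad \mu^Tg(x)=0.$$

They are therefore feasible for $(D2)_s$, with objective value $v_s$. ∎

The optimal solution in part (i) satisfies $y_i\in Y(x)$, so Theorems 3.1 and 3.2 of [8] follow. We now show that part (ii) is sharp to within one scenario for every spectrum.

**THEOREM 3.3.** *Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$, and let $\eta,R,\sigma$ be as in* (H). *Consider the problems* (P) *that satisfy the assumptions of Section 2, satisfy* (H) *with these constants, and have a multiplier with spectrum $\lambda$.*

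(i) *For every $\gamma>0$, one of these problems has $v^*-v_s>\Omega(\sqrt\gamma)$ for all $s<d(\gamma)$. Thus the least number of scenarios that guarantees a gap of at most $\Omega(\sqrt\gamma)$ throughout the class is $\lceil d(\gamma)\rceil$ or $\lceil d(\gamma)\rceil+1$.*

(ii) *For every $s$, the supremum of $v^*-v_s$ over the class lies between $\Omega(\sqrt{q_{s+1}(\lambda)})$ and $\Omega(\sqrt{q_s(\lambda)})$.*

(iii) *If $\lambda_1=\dots=\lambda_n$, one of these problems gives equality in* (9) *for all $s$.*

PROOF. Take a finitely supported probability distribution on $R^n$ with mean $0$ and covariance eigenvalues $\lambda$. Let $Y$ be its support, and put

$$f(x,y)=y^Tx+\frac\sigma2|x|^2+c,\qquad h(x,y)=\eta,\qquad g(x)=|x|^2-R^2,\tag{14}$$

with $g\equiv-1$ if $R=\infty$. The choice $c=\eta\,\Omega(\max_{y\in Y}|y|)$ makes $f\ge0$ on $X\times Y$.

Since the mean is zero, $x^*=0$ is optimal and $v^*=c/\eta$. The given distribution, together with $\mu^*=0$, is a multiplier with spectrum $\lambda$. Moreover

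$$\min_Xf_t/h_t=v^*-\Omega\Big(\Big|\sum_it_iy_i\Big|\Big).$$

By (12),

$$v^*-v_s=\Omega(\delta_s),\tag{15}$$

where $\delta_s$ is the least norm of a convex combination of $s$ points of $Y$.

For (i), use the distribution of Theorem 2.3, and combine (15) with Theorem 3.1. For (ii) we may suppose that $\gamma=q_{s+1}(\lambda)$ is positive. Then $d(\gamma)\ge s$ by Lemma 2.1(c), so Theorem 2.3 gives $\delta_s^2\ge\gamma$.

For (iii), use the uniform distribution on the vertices $u_0,\dots,u_n$ of a regular simplex with $|u_i|^2=n\lambda_1$ and $u_i^Tu_j=-\lambda_1$ for $i\ne j$. Its covariance matrix is $\lambda_1I$. For every probability vector $w$,

$$\Big|\sum_iw_iu_i\Big|^2=\lambda_1\Big((n+1)\sum_iw_i^2-1\Big).$$

Hence, for $s\le n+1$,

$$\delta_s^2=\lambda_1(n+1-s)/s=q_s(\lambda).\tag{16}$$

For larger $s$, both $\delta_s$ and $q_s(\lambda)$ vanish. ∎

REMARK 1. The condition $y_i\in Y(x)$ cannot be kept in Theorem 3.1(ii). Consider the regular simplex example with $R=\infty$ and $\sigma>0$. Equation (7) gives $\sigma x=-\sum_it_iy_i$. If all $y_i\in Y(x)$, then $y_i^Tx=\max_ju_j^Tx\ge0$, so $\sigma|x|^2\le0$. Thus $\sum_it_iy_i=0$, which is impossible for $s\le n$. With that condition the dual would be infeasible for every $s\le n$.

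## 4. Special Cases

(1) If $Y$ is a singleton, then $C=0$. Part (i) of Theorems 3.1 and 3.2 with $s=1$ gives the duality for a single ratio associated with Schaible [17] and Bector [4].

(2) Suppose that (H) holds and that $|a_i|\le G$ for all $i$. Then $\sum_j\lambda_j\le G^2$, and Lemma 2.1(b) with $r=0$ gives

$$v^*-v_s\le\Omega\bigg(G\sqrt{\frac{n+1-s}{ns}}\bigg)\qquad(1\le s\le n).$$

By (15) and (16), equality occurs for a regular simplex. The square root is the known constant associated with the approximate Carathéodory theorem; see [1] and [21]. For generalized fractional programming with $N$ ratios we have $\operatorname{rank}C\le N-1$, so $n$ may be replaced throughout by $\min\{n,N-1\}$.

(3) Suppose that (H) holds and that $\lambda_j\le Kj^{-\alpha}$ for some $\alpha>1$. Taking $r=\lfloor s/2\rfloor$ in Lemma 2.1(b) gives $q_s(\lambda)\le c_\alpha Ks^{-\alpha}$. The gap is then $O(s^{-\alpha/2})$ if $R<\infty$ and $O(s^{-\alpha})$ if $\sigma>0$, with constants independent of $n$. The tail sum $\sum_{j\ge s}\lambda_j$, used in place of $q_s$, can be larger by a factor of order $s$.

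(4) Smoothness in $y$ gives a bound that requires no knowledge of the multiplier. The exponent below is the one found by Siegel and Xu [19] for smoothly parametrized dictionaries. Here it is obtained for the duality gap, together with a factor that is sharp up to $s=n$.

**COROLLARY 4.1.** *Let the hypotheses of Theorem 3.1(ii) hold, and let $Y\subset[0,1]^m$. Suppose that*

$$a(y)=\nabla f(x^*,y)-v^*\nabla h(x^*,y)$$

*is of class $C^k$ on the cube, where $k\ge1$, and that its partial derivatives of order $k$ have norm at most $G$. Put $B=\binom{m+k-1}{m}$. Then, for $2B\le s\le n$,*

$$v^*-v_s\le\Omega\bigg(c_1G\sqrt{\frac{n+1-s}{n}}\;s^{-\frac12-\frac km}\bigg).$$

*For all such $n$ and $s$, some problem satisfying these hypotheses obeys the reverse inequality with $c_2$ in place of $c_1$. The constants $c_1,c_2>0$ depend only on $k$ and $m$.*

PROOF. Put $l=\lfloor(s/2B)^{1/m}\rfloor\ge1$ and $r=Bl^m\le s/2$. Divide the cube into $l^m$ equal subcubes, and on each take a Taylor polynomial of $a$ of degree $k-1$. The coefficient vectors of these polynomials span a subspace of dimension at most $r$. Every $a(y)$ lies within $G(m/l)^k/k!$ of that subspace.

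Let $Q$ be the orthogonal projection onto its orthogonal complement. The variational characterization of eigenvalue sums gives

$$\sum_{j>r}\lambda_j\le\operatorname{tr}(QCQ)\le\sum_it_i^*|Qa_i|^2\le G^2(m/l)^{2k}.$$

Since $s-r\ge s/2$ and $n-r\ge n/2$, the upper bound follows from Lemma 2.1(b) and (9).

For the lower bound put $N=\min\{n+1,2s\}$. Choose $N$ grid points $y_i$ in the cube whose mutual distances are at least a constant multiple of $N^{-1/m}$. Choose smooth functions $\psi_i$ with disjoint supports, with $\psi_i(y_i)=1$, and with derivatives of order $k$ bounded by $c_3N^{k/m}$, where $c_3$ depends only on $k$ and $m$. Let $u_1,\dots,u_N\in R^n$ be unit vectors forming a regular simplex centred at $0$, and put

$$a(y)=c_3^{-1}GN^{-k/m}\sum_i\psi_i(y)u_i,\qquad Y=\{y_1,\dots,y_N\}.$$

Use problem (14) with $a(y)^Tx$ in place of $y^Tx$, and with $c$ large enough that $f\ge0$ on $X\times Y$. As in (15) and (16), its gap is

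$$\Omega\bigg(c_3^{-1}GN^{-k/m}\sqrt{\frac{N-s}{(N-1)s}}\bigg).$$

Since $N\le2s$ and $(N-s)/(N-1)\ge(n+1-s)/(2n)$, the lower bound follows. ∎

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, 'Theorems of Carathéodory, Helly, and Tverberg without dimension', *Discrete Comput. Geom.* **64** (2020), 233–258.

[2] I. Ahmad and Z. Husain, 'Optimality conditions and duality in nondifferentiable minimax fractional programming with generalized convexity', *J. Optim. Theory Appl.* **129** (2006), 255–275.

[3] F. Bach, 'On the equivalence between kernel quadrature rules and random feature expansions', *J. Mach. Learn. Res.* **18** (2017), no. 21, 1–38.

[4] C. R. Bector, 'Duality in nonlinear fractional programming', *Z. Oper. Res.* **17** (1973), 183–193.

[5] A. Belhadji, R. Bardenet and P. Chainais, 'Kernel interpolation with continuous volume sampling', in: *Proc. 37th International Conference on Machine Learning* (2020).

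[6] G. Blekherman, S. S. Dey, K. Shu and S. Sun, 'Hyperbolic relaxation of $k$-locally positive semidefinite matrices', *SIAM J. Optim.* **32** (2022), 470–490.

[7] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey, 'Low-rank thinning', in: *Proc. 42nd International Conference on Machine Learning* (2025).

[8] S. Chandra and V. Kumar, 'Duality in fractional minimax programming', *J. Austral. Math. Soc. (Series A)* **58** (1995), 376–386.

[9] J. N. Darroch, 'On the distribution of the number of successes in independent trials', *Ann. Math. Statist.* **35** (1964), 1317–1321.

[10] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, 'Matrix approximation and projective clustering via volume sampling', *Theory Comput.* **2** (2006), 225–247.

[11] V. Guruswami and A. K. Sinop, 'Optimal column-based low-rank matrix reconstruction', in: *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms* (2012), 1207–1214.

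[12] S. Hayakawa, H. Oberhauser and T. Lyons, 'Positively weighted kernel quadrature via subsampling', *Adv. Neural Inf. Process. Syst.* **35** (2022).

[13] H. C. Lai, J. C. Liu and K. Tanaka, 'Duality without a constraint qualification for minimax fractional programming', *J. Optim. Theory Appl.* **101** (1999), 109–125.

[14] Y. Makovoz, 'Random approximants and neural networks', *J. Approx. Theory* **85** (1996), 98–109.

[15] G. Pisier, 'Remarques sur un résultat non publié de B. Maurey', in: *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5 (École Polytechnique, Palaiseau, 1981).

[16] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[17] S. Schaible, 'Fractional programming I, Duality', *Management Sci.* **22** (1976), 858–867.

[18] W. E. Schmitendorf, 'Necessary conditions and sufficient conditions for static minimax problems', *J. Math. Anal. Appl.* **57** (1977), 683–693.

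[19] J. W. Siegel and J. Xu, 'Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks', *Found. Comput. Math.* **24** (2024), 481–537.

[20] S. Tanimoto, 'Duality for a class of nondifferentiable mathematical programming problems', *J. Math. Anal. Appl.* **79** (1981), 283–294.

[21] R. Tinarrage, 'Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement', preprint, arXiv:2606.25854 (2026).

[22] P. Wolfe, 'Finding the nearest point in a polytope', *Math. Programming* **11** (1976), 128–149.

[23] S. R. Yadav and R. N. Mukherjee, 'Duality for fractional minimax programming problems', *J. Austral. Math. Soc. (Series B)* **31** (1990), 484–492.
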